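# Confounding as a source of identification under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the causal effect of a confounded treatment $Z$ on a survival time $T$ that is right censored by a dependent censoring time $C$. We let $T$ and $C$ be unknown functions of the treatment, each increasing in its own error term. No model is specified for the margins, for the copula or for the way the confounder acts on the errors. For a continuous treatment and instrument, we show that the causal effect is point identified if the censoring indicator depends on the instrument conditionally on the follow-up time and the treatment. Under regularity conditions, this observable condition is also necessary. It fails in the absence of confounding, so the confounder is what identifies the model. The dependence between $T$ and $C$ is identified locally, and their whole joint distribution is identified under a support condition. A binary treatment with a binary instrument is covered when suitable continuous covariates are available. Finally, for a continuous treatment we construct a fully nonparametric, asymptotically normal estimator. It attains the minimax rate, which could not be improved even if there were no censoring and the confounder were observed.

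**Keywords:** dependent censoring, instrumental variable, control function, nonparametric identification, minimax rate.

## 1 Introduction

Two obstacles often stand between duration data and a causal effect. The treatment $Z$ may share unobserved causes with the survival time $T$, and $T$ may depend on the censoring time $C$. An instrumental variable $W$ addresses the first. The second is more basic: only $Y=\min\{T,C\}$ and $\Delta=\mathbb 1(T\le C)$ are recorded, and their distribution does not determine that of $T$ (Tsiatis, 1975).

Crommen, Beyhum and Van Keilegom (2024) handle both obstacles at once. With times on the logarithmic scale and covariates held fixed, their model is
$$
T=\beta_T+\alpha_TZ+\lambda_TV+\epsilon_T,\qquad C=\beta_C+\alpha_CZ+\lambda_CV+\epsilon_C, \tag{1}
$$
where $V$ is a control function built from the instrument and $(\epsilon_T,\epsilon_C)$ is bivariate normal and independent of $(Z,V)$. They accept a fully parametric model as the price of not knowing the association between $T$ and $C$.

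We show that, with a continuous treatment and instrument, this price need not be paid. Linearity, additivity, normality and the independence between the errors and $V$ can be dropped simultaneously. The reason is that the first obstacle supplies the information needed to overcome the second.

### 1.1 Approach

We keep one feature of (1), namely that the treatment preserves the ranks of the survival times and those of the censoring times. Raise the treatment from $z$ to $z+dz$. A survival time equal to $y$ then moves by some amount $\alpha_T(y,z)\,dz$, and a censoring time equal to $y$ moves by $\alpha_C(y,z)\,dz$. Counting the subjects whose follow-up time crosses $y$ gives
$$
\partial_zS=\alpha_Tf_1+\alpha_Cf_0,
$$
where $S$ is the survival function of $Y$, and $f_1,f_0$ are the sub-densities of the uncensored and censored observations. This is one equation in two unknowns.

However, the instrument moves $Z$ while the confounder $V$ stays fixed. We therefore obtain one such equation for each value of $V$, always with the same two unknowns. If the confounder changes the ratio $f_0/f_1$, the system has a unique solution. The effect of a finite change in the treatment then follows by solving an ordinary differential equation.

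We prove that this ratio condition is sufficient (Theorem 1) and necessary (Theorem 2). For a binary treatment, compliers and never-takers take the place of the values of $V$ (Theorem 3). For estimation, we solve the system by least squares over the values of the instrument, and we show that the resulting rate is optimal (Theorems 4 and 5).

### 1.2 Related literature

The first related literature is that on dependent censoring. The margins are identified when the copula is known (Zheng and Klein, 1995). A parametric copula can be identified when the margins are parametric or one of them follows a Cox model (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024). Recent results with nonparametric margins use covariates that are excluded from one of the two times. Hiabu et al. (2025) and Akhmedov (2026) identify the parameter of an Archimedean family, and Tedesco (2026) identifies an unknown Archimedean generator. For an arbitrary copula, Shih et al. (2026) identify ratios of covariate effects. Willems et al. (2025) leave the censoring unrestricted and obtain bounds. We allow an arbitrary copula, and both $Z$ and $V$ may affect both times.

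Closest in method is the econometric literature on competing risks, which leaves the error distribution free but restricts the effect of exogenous regressors. Heckman and Honoré (1989) and Abbring and van den Berg (2003) use multiplicative structures. Lee (2006) treats transformation models with linear indices, and Lee and Lewbel (2013) treat accelerated failure time models. The last two papers already show that normality can be dispensed with in separable models, and we borrow from them the idea of relating derivatives of $S$ to the sub-densities. Similar linear systems appear in Matzkin (2008). Our model has no separability or index structure, and this is why a confounder becomes necessary.

The last related literature is that on instrumental variables. Our control function is that of Imbens and Newey (2009). Rank invariance is used without censoring by Chernozhukov and Hansen (2005) and Torgovitsky (2015), and differential equations for counterfactual times are used by Lok (2008). Under dependent censoring, Khan and Tamer (2009) study a linear model with a support restriction on the censoring time. Beyhum et al. (2021) target cause-specific quantities rather than the latent time $T$. Crommen et al. (2025) allow a Cox model for $T$ among compliers, with a parametric copula and a parametric model for $C$. To our knowledge, no earlier result point identifies the effect of a confounded treatment when both structural functions and the copula are nonparametric.

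### 1.3 Outline

Section 2 introduces the model. Sections 3.1 and 3.2 give the identification results for continuous and binary treatments, and Sections 3.3 to 3.5 deal with estimation and inference. Appendix A treats model (1), Appendix B contains technical lemmas and Appendix C proves the theorems.

## 2 The model

### 2.1 Model specification

Times are on the logarithmic scale. Except in Section 3.2, $Z$ takes values in an open interval $\mathcal Z$, and covariates are held fixed and omitted. The potential times under treatment $z$ are
$$
T(z)=g_T(z,U_T),\qquad C(z)=g_C(z,U_C), \tag{2}
$$
with $T=T(Z)$ and $C=C(Z)$. Let $V$ be a variable, with distribution $P_V$, such that the distribution of $(Y,\Delta,Z,V)$ is known from the data. We assume:

- **(A1)** For $j\in\{T,C\}$, $g_j(z,\cdot)$ is an increasing bijection of $\mathbb R$. Its inverse $H_j(y,z)$ is twice continuously differentiable in $(y,z)$, with $\partial_yH_j>0$.
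- **(A2)** $(U_T,U_C)\perp\!\!\!\perp Z\mid V$. The function $K_v(u)=\mathbb P(U_T>u_1,U_C>u_2\mid V=v)$ is twice continuously differentiable in $u\in\mathbb R^2$, with density $k_v=\partial_1\partial_2K_v>0$.
- **(A3)** Given $V=v$, $Z$ has a density, jointly measurable in $(z,v)$, that is positive exactly on an open set $\mathcal Z_v$. For each $z\in\mathcal Z$, the set $\mathcal V_z=\{v:z\in\mathcal Z_v\}$ satisfies $P_V(\mathcal V_z)>0$.

The margins and the copula of $K_v$ may change freely with $v$. The causal effects of interest are
$$
\tau_j(y;z,z')=g_j\big(z',H_j(y,z)\big),\qquad \alpha_j(y,z)=-\frac{\partial_zH_j(y,z)}{\partial_yH_j(y,z)}.
$$
A subject who fails at $y$ under treatment $z$ would fail at $\tau_T(y;z,z')$ under treatment $z'$. Differentiating $H_j(\tau_j(y;z,z'),z')=H_j(y,z)$ gives
$$
\partial_{z'}\tau_j(y;z,z')=\alpha_j\big(\tau_j(y;z,z'),z'\big),\qquad \tau_j(y;z,z)=y. \tag{3}
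$$
In model (1), the function $\alpha_j$ is the constant with the same name.

The substantive restriction in (2) is rank invariance. The proofs use it only through the formula
$$
\mathbb P(T>t,C>c\mid Z=z,V=v)=K_v\big(H_T(t,z),H_C(c,z)\big).
$$
The errors may therefore change with $z$, provided that their joint distribution given $V$ does not. In that case, $\tau_T(\cdot\,;z,z')$ maps each quantile of $T(z)$ to the same quantile of $T(z')$.

A *structure* is a specification of $g_T$, $g_C$ and the joint distribution of the errors and the conditioning variables. A quantity is *identified* if it takes its true value in every structure that satisfies (A1)–(A3) and generates the true distribution of the data.

### 2.2 Control function

The main example of $V$ comes from the first stage
$$
Z=g_Z(W,\nu),\qquad (U_T,U_C,\nu)\perp\!\!\!\perp W, \tag{4}
$$
where $g_Z$ is unknown and strictly increasing in the continuously distributed scalar confounder $\nu$. Let $F(z,w)=\mathbb P(Z\le z\mid W=w)$ and $V=F(Z,W)$. Then $V=F_\nu(\nu)$, so that $(U_T,U_C)\perp\!\!\!\perp(Z,W)\mid V$ (Imbens and Newey, 2009). The first part of (A3) holds if $W$ has a positive density on an open interval and $\partial_wg_Z$ is continuous and nonzero. This interval may be short.

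Any observed variable satisfying (A2) can also play the role of $V$. For instance, when a dose is randomized, Theorem 1 applies with $V$ a binary prognostic factor that affects both times, as long as it does not enter $g_T$ and $g_C$.

### 2.3 Useful distributions and definitions

Write $H=(H_T,H_C)$. Given $(Z,V)=(z,v)$, let $S(y\mid z,v)$ be the survival function of $Y$, and let $f_\delta(y\mid z,v)$ be its sub-density on $\{\Delta=\delta\}$. By (A1) and (A2),
$$
S=K_v(H),\qquad f_1=-\partial_1K_v(H)\,\partial_yH_T,\qquad f_0=-\partial_2K_v(H)\,\partial_yH_C, \tag{5}
$$
with $H$ evaluated at $(y,z)$. Both sub-densities are positive because $k_v>0$. The chain rule gives
$$
-\partial_yS=f_1+f_0,\qquad \partial_zS=\alpha_Tf_1+\alpha_Cf_0. \tag{6}
$$
Since $\alpha_Tf_1=\partial_1K_v(H)\,\partial_zH_T$, a second differentiation gives
$$
\partial_zf_1+\partial_y(\alpha_Tf_1)=(\alpha_C-\alpha_T)\,f_{T,C}(y,y\mid z,v), \tag{7}
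$$
where $f_{T,C}(y,y\mid z,v)=k_v(H)\,\partial_yH_T\,\partial_yH_C$ is the conditional density of $(T,C)$ on the diagonal.

Define the *censoring odds*
$$
R(y\mid z,v)=\frac{f_0(y\mid z,v)}{f_1(y\mid z,v)}=\frac{\mathbb P(\Delta=0\mid Y=y,Z=z,V=v)}{\mathbb P(\Delta=1\mid Y=y,Z=z,V=v)}.
$$
We call $(y,z)$ *informative* if $v\mapsto R(y\mid z,v)$ is not $P_V$-almost everywhere constant on $\mathcal V_z$.

## 3 Model identification and estimation

### 3.1 Identification of the model

The key assumption is:

- **(A4)** The informative points are dense in $\mathbb R\times\mathcal Z$.

This is a property of the observed distribution. By Lemma 1, it fails exactly when $\Delta\perp\!\!\!\perp V\mid(Y,Z)$ on some nonempty open set of values of $(Y,Z)$. Under (4), we have $\mathbb P(\Delta=1\mid Y,Z,W)=\mathbb P(\Delta=1\mid Y,Z,V)$. Hence (A4) says that the instrument helps to predict $\Delta$ given $(Y,Z)$, on every such open set.

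**Theorem 1.** *Suppose that (A1)–(A4) hold.*

*(i) The functions $\alpha_T,\alpha_C,\tau_T$ and $\tau_C$ are identified everywhere.*

*(ii) For almost every $v$, the following holds for all $z\in\mathcal Z$ and $(t,c)\in\mathbb R^2$. If some $z'\in\mathcal Z_v$ satisfies $\tau_T(t;z,z')=\tau_C(c;z,z')$, then the joint survival function is identified at $(t,c)$ by*
$$
\mathbb P\big(T(z)>t,\,C(z)>c\mid V=v\big)=S\big(\tau_T(t;z,z')\mid z',v\big).
$$
*If such a $z'$ exists for all $(t,c)$ and almost all $v$, the joint distribution of $(T(z),C(z),V)$ is identified.*

*(iii) For almost every $v$ and all $(y,z)\in\mathbb R\times\mathcal Z_v$ with $\alpha_T(y,z)\ne\alpha_C(y,z)$, the conditional cross-ratio of $(T,C)$ at $(y,y)$ is identified by*
$$
\frac{S\,f_{T,C}}{f_1f_0}=\frac{S\,\{\partial_zf_1+\partial_y(\alpha_Tf_1)\}}{(\alpha_C-\alpha_T)\,f_1f_0}.
$$

Part (i) needs no large support and no limit at the time origin. The cross-ratio (Oakes, 1989) equals one when $T\perp\!\!\!\perp C\mid(Z,V)$, so part (iii) makes independent censoring refutable. The model itself is also refutable, since (6) is overdetermined when $V$ takes more than two values.

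The next result shows what this means for the model of Crommen et al. (2024).

**Proposition 1.** *Suppose that the data follow (1), with error standard deviations $\sigma_T,\sigma_C>0$ and correlation $\rho\in(-1,1)$. Suppose also that $V$ has no atoms and that (A3) holds. Then (A4) holds if and only if*
$$
(\lambda_T,\lambda_C)\ne(0,0)\quad\text{and}\quad(\beta_T,\alpha_T,\lambda_T,\sigma_T)\ne(\beta_C,\alpha_C,\lambda_C,\sigma_C).
$$

Thus, whenever (1) is confounded and its two equations differ, $\alpha_T$ can be recovered without using any of its functional forms. If also $\alpha_T\ne\alpha_C$ and $\mathcal Z_v=\mathbb R$, part (ii) recovers both margins and the copula.

For the converse, we use the following regularity condition:

- **(A5)** The functions $H_T$, $H_C$ and each $K_v$ are infinitely differentiable, and $\alpha_T\ne\alpha_C$ everywhere. On each compact subset of $\mathbb R^2$, the first and second derivatives of $K_v$ are bounded in absolute value by a constant multiple of $k_v$, uniformly in $v$.

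The last requirement holds if $K_v$ does not depend on $v$. It also holds if $v$ ranges over a compact set and these derivatives are continuous in $(u,v)$.

**Theorem 2.** *Under (A1)–(A3) and (A5), the function $\alpha_T$ is identified if and only if (A4) holds. In particular, it is not identified if $(U_T,U_C)\perp\!\!\!\perp V$.*

For example, take data from (1) with $\alpha_T\ne\alpha_C$, in the setting of Proposition 1. The causal effect is then nonparametrically identified if and only if the treatment is confounded. In general, not every confounder is helpful. A shared frailty with $K_v=K^v$ multiplies both cause-specific hazards by $v$ and leaves $R$ unchanged.

### 3.2 Identification with a binary treatment

A binary treatment cannot be varied infinitesimally. We instead differentiate with respect to covariates $X$, which take values in an open subset of a Euclidean space and may affect both times. In this section, identification refers to the structures that satisfy:

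- **(A6)** $T=g_T(Z,X,U_T)$, $C=g_C(Z,X,U_C)$ and $Z=\mathbb 1(\nu\le\pi(X,W))$. Here $\pi$ is continuous with values in $[0,1]$, $\nu$ is uniform on $(0,1)$ and $(U_T,U_C,\nu)\perp\!\!\!\perp(X,W)$. For $z=0,1$, the inverses $H_j(y,z,x)$ satisfy (A1) as functions of $(y,x)$. Given that $\nu$ lies in any nondegenerate interval, $(U_T,U_C)$ has a twice continuously differentiable survival function and a positive density.

The true structure is further assumed to satisfy:

- **(A7)** There are constants $0\le\pi_0<\pi_1<1$ and a twice continuously differentiable path $x(r)$, with $r$ in an open interval $\mathcal R$, with the following property. For each $r$ and $i=0,1$, there is a point $(x(r),w_i(r))$ in the support of $(X,W)$ at which $\pi=\pi_i$.

We call $\{\pi_0<\nu\le\pi_1\}$ the compliers and $\{\nu>\pi_1\}$ the never-takers.

- **(A8)** On a dense set of $(y,r)$, the censoring odds without treatment at $X=x(r)$ differ between compliers and never-takers.

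Both (A7) and (A8) are properties of the observed distribution. With a relevant binary instrument and a logit or probit first stage, any segment in the support along which the first-stage index is constant satisfies (A7). Such a segment is available with two continuous covariates, or with one that does not affect take-up. One-sided noncompliance, $\pi_0=0$, is allowed.

**Theorem 3.** *Suppose that (A6)–(A8) hold. Let $x^*=x(r^*)$ and $\bar y\in\mathbb R$, and suppose that the true structure satisfies*
$$
H(y,1,x^*)\in\mathcal A:=\{H(y',0,x(r)):y'\in\mathbb R,\ r\in\mathcal R\}\quad\text{for all }y\le\bar y. \tag{8}
$$
*Then, for $j\in\{T,C\}$ and $y\le\bar y$, the untreated time $g_j(0,x^*,H_j(y,1,x^*))$ of a subject with covariates $x^*$ and treated time $y$ is identified.*

Condition (8) is not imposed on competing structures. In the spirit of Vytlacil and Yildiz (2007), it asks that the covariates be able to offset the difference between the effects of the treatment on $T$ and on $C$. If the true functions are $g_j=x^\top\beta_j+z\alpha_j+u$, it holds for every $\bar y$ as soon as
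$$
(x(r)-x^*)^\top(\beta_T-\beta_C)=\alpha_T-\alpha_C\quad\text{for some }r.
$$

### 3.3 Estimation of the causal effect

We return to a continuous treatment and consider an i.i.d. sample $(Y_i,\Delta_i,Z_i,W_i)$, $i=1,\dots,n$. Fix $t$ and $z_0<z_1$. The target is
$$
\theta=y(z_1),\qquad\text{where } y(z)=\tau_T(t;z_0,z).
$$
We assume:

- **(A9)** The first stage (4) holds with a scalar $W$, the pair $(Z,W)$ has a density $p$, and $V=F(Z,W)$. The map $(u,v)\mapsto K_v(u)$ is continuously differentiable on $\mathbb R^2\times(0,1)$.

Let $q_\delta(y,z,w)$ be the density of $(Y,Z,W)$ on $\{\Delta=\delta\}$, and let $p_W$ be the density of $W$. Put
$$
Q(y,z,w)=\int_y^\infty(q_0+q_1)(y',z,w)\,dy',\qquad G(z,w)=\int_{-\infty}^zp(z',w)\,dz',
$$
and $\eta=(q_1,q_0,Q,p,G,p_W)$. Then $F=G/p_W$. The functions $\bar S=Q/p$ and $\bar f_\delta=q_\delta/p$ are $S$ and $f_\delta$ evaluated at $v=F(z,w)$.

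From now on, lowercase subscripts $y,z,w$ denote partial derivatives. The chain rule gives $\bar S_z=\partial_zS+F_z\,\partial_vS$ and $\bar S_w=F_w\,\partial_vS$. Eliminating $\partial_vS$ and using (6), we obtain
$$
N=m^\top\alpha,\qquad\text{where}\quad N=\bar S_zF_w-\bar S_wF_z,\quad m=F_w\,(\bar f_1,\bar f_0)^\top,\quad \alpha=(\alpha_T,\alpha_C)^\top. \tag{9}
$$
Fix a smooth, compactly supported weight $\omega(w)\ge0$ that is not identically zero. Whenever $M(y,z)=\int mm^\top\omega\,dw$ is invertible,
$$
\alpha(y,z)=M(y,z)^{-1}\int mN\omega\,dw. \tag{10}
$$

The estimator has three steps.

1. With a kernel $\kappa$ and $\kappa_h=\kappa(\cdot/h)/h$, compute
$$
\hat q_\delta(y,z,w)=\frac1n\sum_{i=1}^n\mathbb 1(\Delta_i=\delta)\,\kappa_h(y-Y_i)\,\kappa_h(z-Z_i)\,\kappa_h(w-W_i).
$$
Obtain the other components of $\hat\eta$ by integrating $\hat q_0+\hat q_1$.
2. Substitute $\hat\eta$ into (10) to get $\hat\alpha$.
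3. Solve $\hat y'(z)=\hat\alpha_T(\hat y(z),z)$ with $\hat y(z_0)=t$, and set $\hat\theta=\hat y(z_1)$. If this is undefined, set $\hat\theta=t$.

### 3.4 Consistency, asymptotic normality and optimality

Fix a bounded open box $\mathcal B=\mathcal B_Y\times\mathcal B_Z\times\mathcal B_W$ that contains $\{t\}\times[z_0,z_1]\times\operatorname{supp}\omega$. For $s\ge4$ and $L>0$, we assume:

- **(A10)** On $\mathcal B$, each component of $\eta$ has Hölder norm of order $s$ at most $L$, and $p,p_W\ge1/L$. For $z\in[z_0,z_1]$, the point $y(z)$ is at distance at least $2/L$ from the complement of $\mathcal B_Y$. The smallest eigenvalue of $M$ is at least $1/L$ on the tube $\mathcal T=\{(y,z):z\in[z_0,z_1],\ |y-y(z)|\le1/L\}$.
- **(A11)** The kernel $\kappa$ is smooth, is supported on $[-1,1]$, integrates to one and has vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Moreover, $nh^{2s+1}=O(1)$ and $nh^8/(\log n)^2\to\infty$.

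The eigenvalue bound is a quantitative version of (A4) near the curve $y(\cdot)$. Let $\mathcal P(s,L)$ be the class of structures satisfying (A1), (A2), (A9) and (A10).

In the following definitions, all functions are evaluated at $y=y(z)$. Let
$$
\Lambda(z)=\exp\int_z^{z_1}\partial_y\alpha_T(y(z'),z')\,dz',\qquad \chi(z,w)=\Lambda\,F_w\,\omega\,(1,0)M^{-1}m,
$$
and $\Gamma(a)=\int\{\int\kappa(x+au)\kappa(u)\,du\}^2dx$. Finally, let
$$
\sigma^2=\int\kappa^2\;\sum_{i=0}^1\int\frac{\chi^2\,\bar S(1-\bar S)}{p}\bigg|_{z=z_i}dw\;+\;\int_{z_0}^{z_1}\!\!\int\frac{\chi^2\,(\alpha_T-\alpha_C)^2\,\bar f_0}{p}\,\Gamma(\alpha_T)\,dw\,dz. \tag{11}
$$

**Theorem 4.** *Suppose that (A11) holds.*

*(i) $\hat\theta-\theta=O_P((nh)^{-1/2})$, uniformly over $\mathcal P(s,L)$. The choice $h=n^{-1/(2s+1)}$ gives the rate $n^{-s/(2s+1)}$.*

*(ii) If $nh^{2s+1}\to0$, then for each structure in $\mathcal P(s,L)$ we have $\sigma^2>0$ and*
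$$
\sqrt{nh}\,(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2).
$$

The estimator uses trivariate densities, derivatives and a nonparametric first stage, yet it converges like a univariate regression estimator. As with the partial means of Newey (1994), integration removes dimensions. Integration along $y(\cdot)$ also cancels the derivative in $z$.

**Theorem 5.** *For $s\ge4$ and all sufficiently large $L$, there is a $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P(s,L)}\mathbb P\big(|\tilde\theta-\theta|\ge c\,n^{-s/(2s+1)}\big)\ge\frac14 .
$$
*This holds even if the infimum runs over all estimators based on the complete data $(T_i,C_i,Z_i,W_i,\nu_i)$, $i=1,\dots,n$.*

On this class, dependent censoring and unobserved confounding therefore cause no loss in rate.

### 3.5 Estimation of the asymptotic variance

Let $\hat\sigma^2$ be obtained by substituting $\hat\eta$, $\hat\alpha$ and $\hat y$ into (11). By Lemma 3 and Step 1 of the proof of Theorem 4, every function appearing in (11) is estimated uniformly consistently. Hence $\hat\sigma^2\to\sigma^2$ in probability. Under the conditions of Theorem 4(ii), the interval $\hat\theta\pm1.96\,\hat\sigma/\sqrt{nh}$ has asymptotic coverage 95%.

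## Future research

Theorem 3 concerns identification only. The optimal rate for a binary treatment remains open, as does the identified set when (8) fails. The finite-sample behavior of the estimator has not been studied here. It also deserves attention that $M$ approaches a singular matrix as the confounding vanishes. Inference under weak confounding may therefore need tools like those developed for weak instruments.

## Appendix A. The Gaussian example

**Proof of Proposition 1.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal M=(1-\Phi)/\phi$. Put
$$
b_j=\frac{y-\beta_j-\alpha_jz-\lambda_jv}{\sigma_j},\qquad d_T=\frac{b_T-\rho b_C}{\sqrt{1-\rho^2}},\qquad d_C=\frac{b_C-\rho b_T}{\sqrt{1-\rho^2}}.
$$
Then $f_1=\sigma_T^{-1}\phi(b_T)\{1-\Phi(d_C)\}$, and symmetrically for $f_0$. Since $\phi(b_T)\phi(d_C)=\phi(b_C)\phi(d_T)$, we get
$$
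R=\frac{\sigma_T}{\sigma_C}\,\frac{\mathcal M(d_T)}{\mathcal M(d_C)}.
$$
This does not depend on $v$ if $\lambda_T=\lambda_C=0$ or if the two parameter vectors coincide. In those cases (A4) fails.

Now let $(\lambda_T,\lambda_C)\ne(0,0)$, and let $(y,z)$ be a point that is not informative. The analytic function $v\mapsto R(y\mid z,v)$ is constant on an uncountable set, hence on $\mathbb R$. The functions $d_T,d_C$ are affine in $v$, and their slopes are not both zero. As $\mathcal M$ is strictly decreasing, both slopes must be nonzero and of the same sign.

Send $v$ to infinity in the direction in which $d_T,d_C\to-\infty$. Because $\log\mathcal M(x)=x^2/2+\log\sqrt{2\pi}+o(1)$ as $x\to-\infty$, the product $(d_T-d_C)(d_T+d_C)$ stays bounded. The affine function $d_T-d_C$ must therefore vanish identically, so $b_T=b_C$ for all $v$. If (A4) fails, this holds on an open set of $(y,z)$. Comparing coefficients then shows that the two parameter vectors coincide. ∎

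## Appendix B. Technical lemmas

Lemma 1 gives the interpretation of (A4). Lemma 2 is used for Theorem 3, and Lemma 3 for Theorem 4.

**Lemma 1.** *Under (A1)–(A3), an open set $O\subset\mathbb R\times\mathcal Z$ contains no informative point if and only if $\Delta\perp\!\!\!\perp V\mid(Y,Z)$ on the event $\{(Y,Z)\in O\}$.*

*Proof.* A point $(y,z)$ is informative exactly when
$$
\iint|R(y\mid z,v)-R(y\mid z,v')|\;\mathbb 1(z\in\mathcal Z_v\cap\mathcal Z_{v'})\,dP_V(v)\,dP_V(v')>0.
$$
The integrand is lower semicontinuous in $(y,z)$, and by Fatou's lemma so is the integral. The informative points therefore form an open set.

The pair $(Y,Z)$ has a positive density, and the distribution of $V$ given $(Y,Z)=(y,z)$ is equivalent to $P_V$ restricted to $\mathcal V_z$. Conditional independence on $O$ thus means that the informative points in $O$ form a Lebesgue null set. An open null set is empty. ∎

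The next lemma is a version of the uniqueness theorem of Zheng and Klein (1995). We include a proof for completeness.

**Lemma 2.** *Let $K$ be a twice continuously differentiable survival function on $\mathbb R^2$ with a positive density. Let $A,B,\tilde A,\tilde B$ be functions on $(-\infty,\bar y]$ that have positive continuous derivatives and tend to $-\infty$ at $-\infty$. If*
$$
\partial_1K(A,B)A'=\partial_1K(\tilde A,\tilde B)\tilde A'\quad\text{and}\quad\partial_2K(A,B)B'=\partial_2K(\tilde A,\tilde B)\tilde B',
$$
*then $A=\tilde A$ and $B=\tilde B$.*

*Proof.* Adding the equations and integrating from $-\infty$ gives $K(A,B)=K(\tilde A,\tilde B)$. As $K$ is strictly decreasing in each argument, it suffices to show that $A=\tilde A$.

Suppose that $A(y_1)<\tilde A(y_1)$; the opposite case is symmetric. Let $(y_0,y_1]$ be the largest interval ending at $y_1$ on which $A<\tilde A$. On this interval $B>\tilde B$. Moreover, $A$ and $\tilde A$ have a common limit $a\in[-\infty,\infty)$ at $y_0$. Integrating the first equation over $(y_0,y_1]$ gives
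$$
\int_a^{A(y_1)}-\partial_1K\big(u,B(A^{-1}(u))\big)\,du=\int_a^{\tilde A(y_1)}-\partial_1K\big(u,\tilde B(\tilde A^{-1}(u))\big)\,du,
$$
and both sides are at most one.

For $u\in(a,A(y_1))$ we have $\tilde A^{-1}(u)<A^{-1}(u)$, and so $\tilde B(\tilde A^{-1}(u))<B(A^{-1}(u))$. The function $-\partial_1K$ is positive and decreasing in its second argument. The right-hand side is therefore strictly larger than the left-hand side, a contradiction. ∎

Let $J$ be the vector formed by $\eta$ and $(Q_z,Q_w,p_z,p_w,G_w,p_W')$. Since $G_z=p$, both $N$ and $m$ are rational functions of $J$ whose denominators involve only $p$ and $p_W$. Put $\varepsilon_n=\{\log n/(nh^4)\}^{1/2}$, and let $\|\cdot\|$ be the supremum norm over $\mathcal T\times\operatorname{supp}\omega$.

**Lemma 3.** *Under (A11), uniformly over $\mathcal P(s,L)$, we have $\|\mathbb E\hat\eta-\eta\|=O(h^s)$ and*
$$
\|\hat J-J\|+\|\hat\alpha-\alpha\|=O_P(\varepsilon_n),\qquad \|\hat J_y-J_y\|+\|\hat\alpha_y-\alpha_y\|=O_P(\varepsilon_nh^{-1/2}).
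$$

*Proof.* The function $\mathbb E\hat\eta$ is the convolution of $\eta$ with the product kernel. For small $h$, the kernel windows lie in $\mathcal B$. Taylor's formula gives a bias of $O(h^s)$ for $\hat\eta$ and of $O(h^{s-1})$ for its first derivatives. Since $Q_y=-(q_0+q_1)$, and likewise for the estimates, $J$ and $J_y$ involve derivatives of $\eta$ of order at most one. By (A11), $h^{s-1}=O(\varepsilon_n)$.

Each component of $\hat J$ is an average of i.i.d. terms of size $O(h^{-3})$ and with second moment $O(h^{-4})$. For $\hat J_y$, these orders are $O(h^{-4})$ and $O(h^{-5})$. All terms have Lipschitz constants bounded by a power of $n$. Bernstein's inequality and a union bound over a grid of polynomial size give the stated rates for $\hat J$ and $\hat J_y$. Both rates tend to zero by (A11).

By (10), $\alpha$ is obtained from $J$, and $\alpha_y$ from $(J,J_y)$, through rational operations and integration against $\omega$. By (A10), all denominators, including $\det M$, are bounded away from zero. These maps are therefore Lipschitz near the true values, with constants that are uniform over the class. ∎

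## Appendix C. Proofs of theorems

### Proof of Theorem 1

Take a second structure, marked by tildes, with the same observed distribution. For almost every $v$, the functions $\tilde f_\delta(\cdot\mid\cdot,v)$ and $f_\delta(\cdot\mid\cdot,v)$ agree almost everywhere on the open set $\mathbb R\times\mathcal Z_v$. By continuity they agree on all of it. Hence so do $\tilde S$ and $S$, and their derivatives in $z$. Subtracting the two versions of (6) gives, for every $(y,z)$ and almost every $v\in\mathcal V_z$,
$$
(\alpha_T-\tilde\alpha_T)(y,z)+(\alpha_C-\tilde\alpha_C)(y,z)\,R(y\mid z,v)=0.
$$
At an informative point this forces $\alpha_C=\tilde\alpha_C$, and then $\alpha_T=\tilde\alpha_T$. By (A4) and continuity, both equalities hold everywhere. As $\alpha_j$ is continuously differentiable, (3) has a unique solution. Thus $\tau_j=\tilde\tau_j$, which proves (i).

For (ii), let $y$ be the common value of $\tau_T(t;z,z')$ and $\tau_C(c;z,z')$. Then $H(y,z')=(H_T(t,z),H_C(c,z))$. The probability in question is therefore $K_v(H(y,z'))=S(y\mid z',v)$. By (i), the same computation applies to the second structure, with the same $y$ and $z'$. Part (iii) follows from (i) and (7). ∎

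### Proof of Theorem 2

Sufficiency is Theorem 1. Suppose that (A4) fails, so that some nonempty open set $O$ contains no informative point. We construct an observationally equivalent structure with a different $\alpha_T$.

*Step 1: a common odds function.* Apply the definition of an informative point on a countable dense subset of $O$, and use continuity. For $P_V\otimes P_V$-almost every $(v,v')$, the odds at $v$ and at $v'$ then agree on $O\cap\{z\in\mathcal Z_v\cap\mathcal Z_{v'}\}$. By Fubini's theorem and (A3), we can fix $v'$ such that this holds for almost every $v$ and such that $\mathbb R\times\mathcal Z_{v'}$ meets $O$. Replace $O$ by this intersection and put $R_0(y,z)=R(y\mid z,v')$. This function is smooth and positive. For almost every $v$,
$$
f_0=R_0f_1\quad\text{on }O\cap(\mathbb R\times\mathcal Z_v). \tag{12}
$$

*Step 2: new structural functions.* Take a smooth function $e\not\equiv0$ with compact support in $O$. Choose $z_-<z_+$ in $\mathcal Z$ such that this support lies in $\mathbb R\times(z_-,z_+)$. Define smooth, compactly supported functions $e_j(u,z)$ by
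$$
e_T(H_T(y,z),z)=R_0\,e\,\partial_yH_T,\qquad e_C(H_C(y,z),z)=-e\,\partial_yH_C.
$$
For small $\varepsilon>0$, let $\psi_j(\cdot,z)$ be the inverse of the flow of $du/dz=\varepsilon e_j(u,z)$ from $z_-$ to $z$. It is an increasing diffeomorphism of $\mathbb R$ and is smooth in $(\varepsilon,u,z)$. It equals the identity when $\varepsilon=0$, and also outside a fixed bounded interval of $u$. It satisfies
$$
\partial_z\psi_j+\varepsilon e_j\,\partial_u\psi_j=0. \tag{13}
$$
The functions $\tilde H_j(y,z)=\psi_j(H_j(y,z),z)$ satisfy (A1), and (13) gives
$$
\tilde\alpha_T=\alpha_T+\varepsilon R_0e,\qquad\tilde\alpha_C=\alpha_C-\varepsilon e. \tag{14}
$$
By (A5), $\tilde\alpha_T\ne\tilde\alpha_C$ everywhere when $\varepsilon$ is small.

*Step 3: a diffeomorphism of the error plane.* Fix $u\in\mathbb R^2$. The map $z\mapsto H_C(g_T(z,u_1),z)$ has derivative $(\alpha_T-\alpha_C)\,\partial_yH_C$, which is nonzero and of constant sign. Let $\zeta(u)$ be the point of $[z_-,z_+]$ at which this map is closest to $u_2$. Then $\zeta$ is continuous, and $\zeta(H(y,z))$ is the projection of $z$ onto $[z_-,z_+]$. Wherever $z_-<\zeta(u)<z_+$, the function $\zeta$ is smooth and $u=H(y,\zeta(u))$ for some $y$. Define
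$$
\Psi(u)=\big(\psi_T(u_1,\zeta(u)),\ \psi_C(u_2,\zeta(u))\big).
$$
By (13), $\partial_z\psi_j=0$ for $z$ outside a compact subinterval of $(z_-,z_+)$. Hence $\Psi$ is smooth in $(\varepsilon,u)$, and $\Psi\circ H=\tilde H$.

Again by (13), the terms of the Jacobian $D\Psi$ that involve $\nabla\zeta$ vanish outside the compact set $E=H(\operatorname{supp}e)$. Outside $E$, the matrix $D\Psi$ is therefore diagonal with positive diagonal entries. It also follows that $\Psi-\mathrm{id}$ and $D\Psi-I$ are $O(\varepsilon)$ uniformly on $\mathbb R^2$, and that the second derivatives of $\Psi$ are $O(\varepsilon)$ on $E$. By the contraction principle, $\Psi$ is a diffeomorphism of $\mathbb R^2$ for small $\varepsilon$.

*Step 4: new error distributions.* Put $\tilde K_v=K_v\circ\Psi^{-1}$. On the open complement of $\Psi(E)$, the Jacobian of $\Psi^{-1}$ is diagonal. There $\partial_1\partial_2\tilde K_v$ is a positive multiple of $k_v\circ\Psi^{-1}$. On $\Psi(E)$, the chain rule and (A5) give
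$$
\partial_1\partial_2\tilde K_v=(k_v\circ\Psi^{-1})\{1+O(\varepsilon)\},
$$
uniformly in $v$. For small $\varepsilon$, the mixed derivative is thus positive everywhere and for every $v$.

Since $\Psi^{-1}-\mathrm{id}$ is bounded, $\tilde K_v$ tends to zero when either argument tends to $\infty$, and to one when both tend to $-\infty$. Hence $\tilde K_v$ is a survival function that satisfies (A2).

*Step 5: observational equivalence.* Keep the distribution of $(Z,V)$, draw the errors from $\tilde K_V$, and use the functions $\tilde H_j$. Under (4), keep the first stage as well and draw the errors independently of $W$ given $V$. Then $\tilde S=\tilde K_v(\tilde H)=K_v(H)=S$. For almost every $v$ and all $(y,z)\in\mathbb R\times\mathcal Z_v$, equations (6), (12) and (14) give
$$
\tilde f_1+\tilde f_0=f_1+f_0,\qquad \tilde\alpha_T\tilde f_1+\tilde\alpha_C\tilde f_0=\partial_zS=\tilde\alpha_Tf_1+\tilde\alpha_Cf_0.
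$$
As $\tilde\alpha_T\ne\tilde\alpha_C$, we conclude that $\tilde f_\delta=f_\delta$ for $\delta=0,1$. The two structures generate the same data, while $\tilde\alpha_T\not\equiv\alpha_T$.

Finally, if $(U_T,U_C)\perp\!\!\!\perp V$, then $K_v$ and $R$ do not depend on $v$, so (A4) fails. ∎

### Proof of Theorem 3

*Step 1: distributions within strata.* Under (A6), $\mathbb P(Y\le y,\Delta=\delta,Z=z\mid X=x,W=w)$ is continuous in $(x,w)$ by dominated convergence. It is therefore identified on the whole support of $(X,W)$, and so is $\pi$. Denote its value at $(x(r),w_i(r))$ by $P_{z,i}$. As in Imbens and Rubin (1997), the functions
$$
\frac{P_{0,1}}{1-\pi_1},\qquad\frac{P_{0,0}-P_{0,1}}{\pi_1-\pi_0},\qquad\frac{P_{1,1}-P_{1,0}}{\pi_1-\pi_0}
$$
are the sub-distribution functions of $(Y,\Delta)$ at $x(r)$ for untreated never-takers, untreated compliers and treated compliers. All three are identified. Each satisfies (5) with the error distribution of its stratum, which depends on neither $r$ nor $z$.

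*Step 2: the untreated structural functions.* Take a second structure with the same observed distribution. Apply the proof of Theorem 1(i) to the untreated, with $r$ in place of $z$ and the two strata as the values of $V$. Assumption (A8) plays the role of (A4). The two structures thus have the same maps $\tau_j$ along the path. Equivalently,
$$
\tilde H_j(y,0,x(r))=\psi_j\big(H_j(y,0,x(r))\big)\quad\text{for all }(y,r),
$$
where $\psi_j(u)=\tilde H_j(g_j(0,x^*,u),0,x^*)$ is an increasing $C^2$ diffeomorphism of $\mathbb R$.

Replace $\tilde U_j$ by $\psi_j^{-1}(\tilde U_j)$ and $\tilde H_j$ by $\psi_j^{-1}\circ\tilde H_j$. This preserves (A6) and changes neither the data nor the causal effects. We may therefore assume that $\tilde H(y,0,x(r))=H(y,0,x(r))$. Let $K$ and $\tilde K$ be the survival functions of the compliers' errors in the two structures. Formula (5) for untreated compliers shows that $\nabla\tilde K=\nabla K$ on $\mathcal A$.

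*Step 3: transfer to the treated.* Put $(A,B)=H(\cdot,1,x^*)$ and $(\tilde A,\tilde B)=\tilde H(\cdot,1,x^*)$. The sub-densities of treated compliers agree in the two structures. Together with (8) and Step 2, this gives, on $(-\infty,\bar y]$,
$$
\partial_1\tilde K(\tilde A,\tilde B)\tilde A'=\partial_1K(A,B)A'=\partial_1\tilde K(A,B)A',
$$
and likewise for the second coordinate. Lemma 2, applied to $\tilde K$, yields $\tilde H(y,1,x^*)=H(y,1,x^*)$ for $y\le\bar y$. Since also $\tilde g_j(0,x^*,\cdot)=g_j(0,x^*,\cdot)$, the result follows. ∎

### Proof of Theorem 4

We drop the bars from $\bar S$ and $\bar f_\delta$. All bounds in Steps 1 to 3 are uniform over $\mathcal P(s,L)$. By (A11), $\varepsilon_n^2h^{-1/2}=o((nh)^{-1/2})$.

*Step 1: the differential equation.* Let $d=\hat y-y$. As long as $(\hat y(z),z)\in\mathcal T$, we have
$$
|d'|\le\|\partial_y\alpha_T\|\,|d|+\|\hat\alpha-\alpha\|.
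$$
By Gronwall's inequality and Lemma 3, the solution stays in $\mathcal T$ up to $z_1$ with probability tending to one, and $\sup|d|=O_P(\varepsilon_n)$. By (A10), $\partial_y^2\alpha_T$ is bounded on $\mathcal T$. The mean value theorem and Lemma 3 then give
$$
d'(z)=\partial_y\alpha_T(y(z),z)\,d(z)+(\hat\alpha_T-\alpha_T)(y(z),z)+O_P(\varepsilon_n^2h^{-1/2}),
$$
uniformly in $z$. Solving this linear equation with $d(z_0)=0$ gives
$$
\hat\theta-\theta=\int_{z_0}^{z_1}\Lambda(z)\,(\hat\alpha_T-\alpha_T)(y(z),z)\,dz+o_P((nh)^{-1/2}). \tag{15}
$$

*Step 2: linearization.* By (10),
$$
\hat\alpha-\alpha=\hat M^{-1}\int\hat m\,(\hat N-\hat m^\top\alpha)\,\omega\,dw.
$$
By (9) and Lemma 3, the residual $\hat N-\hat m^\top\alpha$ is $O_P(\varepsilon_n)$. Replacing $\hat M^{-1}\hat m$ by $M^{-1}m$ therefore costs $O_P(\varepsilon_n^2)$. Write $\dot\eta=\hat\eta-\eta$ and
$$
\dot S=\frac{\dot Q-S\dot p}{p},\qquad\dot f_\delta=\frac{\dot q_\delta-f_\delta\dot p}{p},\qquad\dot F=\frac{\dot G-F\dot p_W}{p_W}.
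$$
A Taylor expansion in $J$ shows that, up to $O_P(\varepsilon_n^2)$, the residual equals
$$
F_w(\dot S_z-\alpha_T\dot f_1-\alpha_C\dot f_0)-F_z\dot S_w+(S_z-\alpha_Tf_1-\alpha_Cf_0)\dot F_w-S_w\dot F_z. \tag{16}
$$
We have $\dot S_y=-(\dot f_1+\dot f_0)$ and $y'(z)=\alpha_T$. Along the curve $y=y(z)$, it follows that
$$
\dot S_z-\alpha_T\dot f_1-\alpha_C\dot f_0=\frac{d}{dz}\dot S(y(z),z,w)+(\alpha_T-\alpha_C)\dot f_0.
$$
Also, $\dot F_z=(\dot p-F_z\dot p_W)/p_W$.

Insert (16) into (15). Integrate the total derivative by parts in $z$, and integrate the terms in $\dot S_w$ and $\dot F_w$ by parts in $w$. By (A10), the coefficients have bounded first derivatives, and they vanish outside $\operatorname{supp}\omega$. We obtain
$$
\hat\theta-\theta=I_1-I_0+I_2+I_3+o_P((nh)^{-1/2}),
$$
where, with $\gamma=\chi\,(\alpha_T-\alpha_C)/p$,
$$
I_i=\int\chi(z_i,w)\,\dot S(y(z_i),z_i,w)\,dw\quad(i=0,1),\qquad I_2=\int_{z_0}^{z_1}\!\!\int\gamma(z,w)\,\dot q_0(y(z),z,w)\,dw\,dz.
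$$
The term $I_3$ is a finite sum of integrals over $[z_0,z_1]\times\operatorname{supp}\omega$. Each integrand is a bounded deterministic function times one of $\dot Q,\dot p,\dot G,\dot p_W$.

*Step 3: bias and variance.* By Lemma 3, each of $I_0,\dots,I_3$ has mean $O(h^s)$. Up to an additive constant, each is an average of i.i.d. variables. The summands of $I_3$ are bounded, because every factor $\kappa_h$ in them is integrated. So $I_3=O(h^s)+O_P(n^{-1/2})$.

For $i=0,1$, write $y_i=y(z_i)$. The summand of $I_i$ is
$$
\xi_i=\kappa_h(z_i-Z)\int\frac{\chi}{p}(z_i,w)\Big\{\int_{y_i}^\infty\kappa_h(y-Y)\,dy-S(y_i,z_i,w)\Big\}\kappa_h(w-W)\,dw.
$$
The summand of $I_2$ is
$$
\xi_2=(1-\Delta)\int_{z_0}^{z_1}\!\!\int\gamma(z,w)\,\kappa_h(y(z)-Y)\,\kappa_h(z-Z)\,\kappa_h(w-W)\,dw\,dz.
$$
All three are $O(1/h)$, and they vanish unless $W$ is within $h$ of $\operatorname{supp}\omega$. For $i=0,1$, the variable $\xi_i$ also vanishes unless $|Z-z_i|\le h$. The variable $\xi_2$ also vanishes unless $(Y,Z)$ is within $O(h)$ of the curve. Each is therefore nonzero with probability $O(h)$, and has mean $O(1)$ and second moment $O(1/h)$. Since $h^s=O((nh)^{-1/2})$, Chebyshev's inequality proves (i).

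*Step 4: the limit distribution.* The inner integral in $\xi_i$ equals $\mathbb 1(Y>y_i)$ unless $|Y-y_i|\le h$. Substituting $Z=z_i-hu$ and using dominated convergence gives
$$
h\,\mathbb E\xi_i^2\to\int\kappa^2\int\frac{\chi^2S(1-S)}{p}\bigg|_{z=z_i}dw,\qquad i=0,1.
$$
For $Z\in(z_0,z_1)$, substitute $Y=y(Z)-hx$ and $z=Z+hu$ in $\xi_2$. For fixed $(x,Z,W,\Delta)$,
$$
h\,\xi_2\to(1-\Delta)\,\gamma(Z,W)\int\kappa\big(x+\alpha_T(y(Z),Z)\,u\big)\kappa(u)\,du.
$$
Values of $Z$ outside $(z_0,z_1)$ contribute $O(1)$ to $\mathbb E\xi_2^2$. Hence
$$
h\,\mathbb E\xi_2^2\to\int_{z_0}^{z_1}\!\!\int\gamma^2\,q_0\,\Gamma(\alpha_T)\,dw\,dz.
$$
For small $h$, we have $\xi_0\xi_1=0$. For $i=0,1$, the product $\xi_i\xi_2$ is $O(h^{-2})$ and is nonzero with probability $O(h^2)$. Thus $h\operatorname{Var}(\xi_1-\xi_0+\xi_2)\to\sigma^2$.

After multiplication by $\sqrt{h/n}$, the summands are bounded by $O((nh)^{-1/2})$, so Lindeberg's condition holds. The bias is negligible when $nh^{2s+1}\to0$. This proves the asymptotic normality.

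Finally, at $z=z_1$ we have $\int\chi f_1\,dw=(1,0)M^{-1}M(1,0)^\top=1$. So $\chi(z_1,\cdot)\not\equiv0$, and $\sigma^2>0$. ∎

### Proof of Theorem 5

We use Le Cam's two-point method. Let $W$ be uniform on $\mathcal B_W$, and let $\nu,\epsilon_T,\epsilon_C$ be standard normal, with all four variables independent. The first structure is
$$
Z=W+\nu,\qquad T(z)=\nu+\epsilon_T,\qquad C(z)=z+\epsilon_C.
$$
Here $y(z)=\theta=t$. On $\mathcal B$, the function $\eta$ has bounded derivatives of all orders, and $p,p_W$ are bounded away from zero. We have $F_w=-\phi(z-w)\ne0$. In the notation of Appendix A, the odds are $\mathcal M(y-z+w)/\mathcal M(y-z)$, which is strictly monotone in $w$. Hence $M$ is positive definite on the closure of $\mathcal B_Y\times\mathcal B_Z$.

Let $h=n^{-1/(2s+1)}$. Take a smooth function $b_1$ with compact support in $\mathcal B_Y$ that equals one near $t$. Take a smooth function $b_2$ supported on $[-1,1]$ with $b_2(0)=1$. For $a\in(0,1]$, put
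$$
D(y,z)=y+a\,h^s\,b_1(y)\,b_2\big((z-z_1)/h\big).
$$
The second structure keeps the same errors and first stage, and replaces $H_j(y,z)$ by $H_j(D(y,z),z)$ for both $j$. For large $n$, it satisfies (A1), (A2) and (A9), and its target is $t-ah^s$.

Both times undergo the same increasing transformation, so $\Delta$ is unchanged. The functions $q_\delta$ and $Q$ become $q_\delta(D,z,w)D_y$ and $Q(D,z,w)$, and the rest of $\eta$ is unchanged. The functions $D-y$ and $D_y-1$ have Hölder norms of order $s$ that are bounded in $n$, and they tend to zero together with their first derivatives. The new $\eta$ thus has a bounded Hölder norm, and the new $M$ and $y(\cdot)$ converge uniformly to the old ones. Both structures therefore belong to $\mathcal P(s,L)$ for all large $L$ and $n$.

Given $(Z,W)$, the log-likelihood ratio of $(T,C)$ is
$$
\log\frac{\phi(D(T,Z)-\nu)\,D_y(T,Z)}{\phi(T-\nu)}+\log\frac{\phi(D(C,Z)-Z)\,D_y(C,Z)}{\phi(C-Z)},\qquad\nu=Z-W.
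$$
It vanishes unless $|Z-z_1|\le h$, an event of probability $O(h)$. On this event it is $O(ah^s)$, because $\nu$ is bounded there and $b_1$ has compact support. The squared Hellinger distance between the two complete-data distributions is thus $O(a^2h^{2s+1})=O(a^2/n)$.

For small $a$, the total variation distance between the two $n$-fold products is then at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. The two targets differ by $ah^s$. Every estimator therefore has an error of at least $ah^s/2$ with probability at least $1/4$ under one of the two structures. Taking $c=a/2$ completes the proof. ∎
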